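# When Is Uniform Pricing Optimal for a Unit-Demand Buyer? Exact Thresholds for a Class of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of several items faces one buyer who consumes at most one of them. Hashimoto, Kuwahara and Nonaka (2025) showed that, for i.i.d. values uniform on $[c,c+1]$, a single price for all items is optimal among all mechanisms exactly when $c$ does not exceed a threshold. We extend this characterization to a nonparametric class, with any number of possibly non-identical items. The value of item $j$ is $c+x_j$, where the $x_j$ are independent with distribution functions $F^{\alpha_j}$ and continuously differentiable densities. We assume that these densities are log-concave, that $F/f$ is convex, and that the log-odds of $\max_jx_j$ is first concave and then convex. Uniform pricing is then optimal if and only if one scalar inequality holds, equivalently if and only if $c\le c^*$. Otherwise a single equal-odds lottery improves on it. For $\alpha_j\ge1$, the class contains the normal distribution and the beta, gamma and Weibull distributions with shape parameters at least one. For i.i.d. items in this class we find the limit of $c^*$ as the number of items grows. We also prove a converse to the same authors' sufficient condition. For smooth densities on a bounded nonnegative interval, scale monotonicity is necessary for uniform pricing to be optimal for all numbers of items, all exponents and all upper truncations.

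## 1 Introduction

With one item and one buyer, a posted price maximizes revenue (Myerson, 1981). With several substitutes, the natural analogue is *uniform pricing*: the buyer pays a fixed price and takes her favorite item. This mechanism need not be optimal, even for two symmetric items, because a discounted lottery can attract buyers who care little about which item they receive (Thanassoulis, 2004; Pavlov, 2011). Duality characterizes optimality through the existence of a multidimensional certificate (Daskalakis et al., 2017; Kash and Frongillo, 2016). Deciding whether that certificate exists for a given distribution is a separate problem.

Hashimoto, Kuwahara and Nonaka (2025), henceforth HKN, give two answers that hold for any number of items. The first is a sufficient condition, scale monotonicity, for independent values with distribution functions $F^{\alpha_1},\dots,F^{\alpha_n}$. The second is a necessary and sufficient condition for i.i.d. $U[c,c+1]$ values. Their results leave open whether scale monotonicity is needed, and whether an exact test exists outside the uniform family.

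We address both questions. Our main result shows that, throughout a nonparametric class of distributions, the seller needs to examine only one deviation: a lottery that gives each item with probability $1/n$, sold at a small discount. If this deviation is unprofitable, no mechanism beats uniform pricing.

### 1.1 Our results

The value of item $j$ is $c+x_j$. The $x_j$ are independent, with finite means, distribution functions $F^{\alpha_j}$, and densities $f_j$ that are positive and continuously differentiable on $(\underline v,\overline v)$. Let $G$ be the distribution function of $\max_jx_j$. Its *log-odds* is $\ln(G/(1-G))$.

Section 3 makes no shape assumptions. It gives a sufficient condition weaker than scale monotonicity, together with the following converse.

**Theorem 1 (ii).** *Let $c=0$ and $0\le\underline v<\overline v<\infty$. Then $F$ is scale-monotone if and only if uniform pricing is optimal for every upper truncation of $F$, every $n\ge 2$ and all $\alpha_1,\dots,\alpha_n>0$.*

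Section 4 contains the main result.

**Theorem 2 (ii).** *Suppose that each $f_j$ is log-concave, $F/f$ is convex, and the log-odds of $G$ is first concave and then convex. Let $c>-\overline v$, let $p$ be the best uniform price, and put $z=p-c$. Uniform pricing is optimal if and only if*
$$p\prod_{j=1}^nf_j(z)\ \le\ n\int_z^{\overline v}\prod_{j=1}^nf_j(y)\,dy .$$
*This holds if and only if $c\le c^*$, for an explicit and possibly infinite threshold $c^*$.*

For $U[c,c+1]$ the inequality reads $p\le n(c+1-p)$, which is HKN's criterion. The theorem also covers normal values, and beta, gamma and Weibull values with shape parameters at least one, for arbitrary exponents $\alpha_j\ge1$. Without the log-odds assumption, we still characterize when uniform pricing is optimal at $c$ and at all lower locations. The convexity of $F/f$ cannot be dropped (Proposition 3).

HKN show that the threshold for the uniform distribution tends to infinity with $n$. Proposition 2 computes the limit for i.i.d. items throughout our class, and their conclusion can reverse. If the density vanishes at the top of the support, then at each fixed $c>-\overline v$ uniform pricing is suboptimal for all large $n$.

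### 1.2 Related work

For two substitutes, Thanassoulis (2004) gave conditions under which adding a lottery improves on fixed prices. Our Lemma 4 is an $n$-item version of that perturbation. Pavlov (2011) analyzed two goods under a regularity condition in the tradition of McAfee and McMillan (1988) and solved $U[c,c+1]^2$. Thirumulanathan et al. (2019) treated uniform distributions on rectangles with a common lower endpoint. We do not impose the regularity condition, which fails for normal values.

For any number of items, Alaei et al. (2013) solved the uniform distribution on $[0,1]^n$. Haghpanah and Hartline (2014, 2021) showed that uniform pricing is optimal when relative values increase stochastically with the highest value. HKN's first theorem applies this result. The virtual values in our Lemma 2 are those of Haghpanah and Hartline, and Theorem 1(i) is a modest refinement of their argument. More recently, Yang (2026) extended their result to redistributive objectives. Tokarski (2026) used monotone transport to characterize the optimality of menus of pure options in a model without transfers.

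Our main proof starts from the transformed measure of Daskalakis et al. (2017). It also uses the idea of projecting that measure along the diagonal, which underlies Pavlov's analysis and HKN's "pushed measure". HKN compute the projection explicitly for the uniform density and then argue by induction on the dimension. We replace that calculation with three steps:

- a modification of the measure that makes its positive region an upper set (Lemma 6);
- a comparison that reduces every line parallel to the diagonal to the diagonal itself (Lemma 8);
- a reduction of arbitrary mechanisms to monotone functions of value differences (Lemma 9).

## 2 Model

There are $n\ge2$ items and one unit-demand buyer. Let $J=(\underline v,\overline v)$ be a possibly unbounded interval. Let $F$ be a distribution function whose density $f$ is positive and continuously differentiable on $J$ and zero elsewhere. The variables $x_j$ are independent, with distribution functions $F_j=F^{\alpha_j}$ for some $\alpha_j>0$, densities $f_j$, and finite means. The buyer's value for item $j$ is $t_j=c+x_j$.

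Negative values are allowed. This lets us read $t_j$ as a value net of a common production cost, in which case revenue means profit and a lower $c$ means a higher cost.

A mechanism assigns to each report $t$ a payment $\pi(t)$ and an allocation $a(t)$ in
$$S=\Big\{a\in\mathbb R^n_{\ge0}:\sum_ja_j\le1\Big\}.$$
A buyer of type $t$ who reports $t'$ obtains $a(t')\cdot t-\pi(t')$. We require incentive compatibility (IC) and individual rationality (IR). *Uniform pricing is optimal* if some common price for all items maximizes expected revenue among all IC and IR mechanisms.

Write $A=\sum_j\alpha_j$, $\theta_j=\alpha_j/A$, $G=F^A$ and $g=G'$. On $J$ define
$$\rho=\frac Gg=\frac{F}{Af},\qquad \lambda=\frac{1-G}{G},\qquad \eta=\lambda\rho=\frac{1-G}{g},\qquad s=1-\lambda\rho',\qquad w=\prod_jf_j .$$
With $\Lambda=\ln(G/(1-G))$, direct differentiation gives
$$f_j=\frac{\theta_jF_j}{\rho},\qquad w=\Big(\prod_j\theta_j\Big)\frac{G}{\rho^{n}},\qquad \eta'=\lambda\rho'-\frac1G,\qquad \Lambda''=\frac{s\,\Lambda'}{\eta}.\tag{1}$$
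Thus the log-odds is convex where $s\ge0$ and concave where $s\le0$.

Replacing $F$ by $F(\cdot-c)$ only translates these functions, so we may set $c=0$ whenever $c$ is fixed. In that case $X$ denotes the closure of $J^n$ in $\mathbb R^n$, and
$$Y=\max_jt_j,\qquad \mathbf f(t)=\prod_jf_j(t_j),\qquad W_i(z)=\{t\in X:\ t_i>z,\ t_i>t_j\text{ for all }j\ne i\}.$$
We write $\mathbb E[h;B]$ for $\mathbb E[h\,\mathbb I_B]$ and $\mathbf 1=(1,\dots,1)$.

Let $\mathcal L$ be the set of nonnegative $C^1$ functions on $\mathbb R^n$ with gradient in $S$, and put $R(u)=\mathbb E[t\cdot\nabla u-u]$.

**Lemma 1.** *The revenue of any IC and IR mechanism is at most $\sup_{u\in\mathcal L}R(u)$.*

*Proof.* Let $u(t)=\max\{0,\sup_{t'}(a(t')\cdot t-\pi(t'))\}$ on $\mathbb R^n$. This function is nonnegative, convex and Lipschitz, with gradient in $S$ almost everywhere. On the type space it is the buyer's utility, and $\nabla u=a$ almost everywhere (Rochet, 1985). Revenue therefore equals $R(u)$. The mollifications of $u$ lie in $\mathcal L$, and their values of $R$ converge to $R(u)$ by dominated convergence. ∎

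## 3 The results for general distributions

In this section $c=0$. Let $\mathcal E(x)=xf(x)/F(x)$ be the elasticity of $F$.

**Definition 1 (HKN).** For $0\le\underline v<\overline v<\infty$, the distribution $F$ is *scale-monotone* if, for every $r\in(\underline v/\overline v,1)$, the ratio $F(rx)/F(x)$ is nonincreasing on $(\underline v/r,\overline v]$.

The derivative of $\ln(F(rx)/F(x))$ with respect to $\ln x$ is $\mathcal E(rx)-\mathcal E(x)$. So $F$ is scale-monotone if and only if $\mathcal E$ is nondecreasing. The *upper truncation* of $F$ at $b\in(\underline v,\overline v]$ is the distribution $F/F(b)$ on $(\underline v,b)$. It has the same elasticity as $F$.

**Theorem 1.**

*(i) Suppose that $p\in J$ satisfies $\eta(p)=p$, that $\mathcal E(x)\le\mathcal E(p)$ for all $x\in(\underline v,p]$, and that the log-odds of $G$ is convex on $[p,\overline v)$. Then the uniform price $p$ is optimal.*

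*(ii) Let $0\le\underline v<\overline v<\infty$. Then $F$ is scale-monotone if and only if uniform pricing is optimal for every upper truncation of $F$, every $n\ge2$ and all $\alpha_1,\dots,\alpha_n>0$.*

Scale monotonicity implies the hypotheses of (i), which do not require $\mathcal E$ to be monotone. The proof rests on three lemmas that we use again in Section 4. Define the virtual values
$$\phi_j(t)=t_j-\lambda(Y)\rho(t_j),\qquad \bar\phi(y)=y-\eta(y).$$
Integration by parts gives $\mathbb E[\bar\phi(Y);Y>z]=z(1-G(z))$. Let $\mathbb E_{i,y}$ denote expectation when $t_i=y$ and the other $t_j$ are independent with distribution functions $F_j/F_j(y)$ on $(\underline v,y)$.

**Lemma 2 (after Haghpanah and Hartline, 2014).** *Let $h$ be $C^1$ with bounded gradient. Suppose that $\nabla h\ge0$ or that $\rho$ is nondecreasing. Then for $z\in J$,*
$$\mathbb E[h;W_i(z)]=\theta_i(1-G(z))\,\mathbb E_{i,z}h+\mathbb E\Big[\lambda(Y)\sum_j\rho(t_j)\partial_jh;\ W_i(z)\Big].\tag{2}$$
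*Consequently $R(u)\le\mathbb E[\phi\cdot\nabla u]$ for all $u\in\mathcal L$.*

**Lemma 3.** *Suppose that $\eta(p)=p$, that $\mathcal E\le\mathcal E(p)$ on $(\underline v,p]$, and that $s\ge0$ on $[p,q)$ for some $q\in(p,\overline v]$. Then*
$$\phi(t)\cdot a\le\bar\phi(Y)\,\mathbb I\{Y>p\}\qquad\text{for all $a\in S$ and all $t\in J^n$ with $Y<q$.}$$

**Lemma 4.** *Let $p\in J$ be positive, and let every $f_j$ be bounded on $(p-\delta,\overline v)$ for some $\delta>0$. Suppose that $p\,w(p)>n\int_p^{\overline v}w$. Then, for small $\epsilon>0$, adding the lottery $(1/n,\dots,1/n)$ at price $p-\epsilon$ strictly improves on the uniform price $p$.*

The proofs of Lemmas 2–4 and Theorem 1 are in Appendix 6.1.

## 4 The results for log-concave cases

### 4.1 Results by duality

We use the following assumptions.

- **(A1)** Each $f_j$ is log-concave.
- **(A2)** $F/f$ is convex on $J$.
- **(A3)** For some $\hat y\in[\underline v,\overline v]$, the log-odds of $G$ is concave on $(\underline v,\hat y)$ and convex on $(\hat y,\overline v)$.

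If $c\le-\overline v$, no item has positive value, so we take $c>-\overline v$. Define
$$\Delta(z)=n\int_z^{\overline v}w(y)\,dy-\eta(z)w(z).$$

**Lemma 5.** *Assume (A1).*

*(a) $0\le\lambda\rho'\le1/G$. In particular, $\rho$ is nondecreasing.*

*(b) The map $z\mapsto\eta(z)-z$ is a decreasing bijection from $J$ onto $(-\overline v,\infty)$. If $z(c)$ denotes its inverse, the unique best uniform price is $p(c)=c+z(c)=\eta(z(c))$.*

*(c) $\Delta(z)=(n-1)\int_z^{\overline v}s(y)w(y)\,dy$.*

**Theorem 2.** *Assume (A1) and (A2), and let $c>-\overline v$.*

*(i) Uniform pricing is optimal at every location $c'\in(-\overline v,c]$ if and only if $\Delta\ge0$ on $[z(c),\overline v)$.*

*(ii) Assume also (A3), and let*
$$c^*=\sup\{\eta(z)-z:\ z\in J,\ \Delta(z)\ge0\},$$
*with $c^*=-\overline v$ if the set is empty. Then*
$$\text{uniform pricing is optimal at }c\iff\Delta(z(c))\ge0\iff c\le c^*.$$
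*If $c>c^*$, adding the lottery $(1/n,\dots,1/n)$ at a small discount strictly improves on the best uniform price.*

Assumptions (A1) and (A3) involve the exponents. The first holds whenever $f$ is log-concave and all $\alpha_j\ge1$, because $F$ is then log-concave too. The next proposition gives a condition on $f$ alone for (A3).

**Proposition 1.** *Let $f$ be $C^3$ on $J$, with $F/f\to0$ at $\underline v$. Suppose that $\sigma=-(\ln f)''$ is either identically zero, or positive with $\sigma/f$ log-convex. Then (A3) holds whenever $A\ge1$.*

**Corollary 1.** *Theorem 2(ii) applies, for every $n\ge2$ and all $\alpha_j\ge1$, when $F$ is one of the following distributions or an upper truncation of one: normal; $\mathrm{Beta}(a,b)$ with $a,b\ge1$; gamma or Weibull with shape parameter at least one.*

Lemma 5, Proposition 1 and Corollary 1 are proved in Appendix 6.2. We prove Theorem 2 in Sections 4.3–4.5 and Appendix 6.4.

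### 4.2 Analysis of $c^*$

We first evaluate the test in four cases.

**Uniform and power distributions.** Let $F(x)=x$ on $(0,1)$ and $\alpha_j\ge1$. Uniform pricing is optimal if and only if $z=z(c)$ satisfies
$$(A-n+1)(1-z^A)\le nA\,(z^{n-1}-z^A).$$
When all $\alpha_j=1$, this is $p\le n(c+1-p)$, and we recover HKN's threshold.

**A decreasing density.** For i.i.d. $\mathrm{Beta}(1,2)$ values and $c=0$, the test is $p\le n/(2n+1)$. For $n=2$ we have $\eta(2/5)=123/320<2/5$, so uniform pricing is optimal. For $n=3$ we have $\eta(3/7)>0.44>3/7$, so it is not. This distribution is not scale-monotone, since its elasticity vanishes at $1$.

**Exponential values.** For i.i.d. unit exponentials, $n\int_z^\infty w=w(z)$, while $\eta=\frac1n\sum_{k=0}^{n-1}F^{-k}>1$. Uniform pricing is not optimal for any $c$ or any $n\ge2$.

**Normal values.** For two i.i.d. $N(c,1)$ values, solving $\Delta=0$ numerically gives $c^*\approx0.89$.

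With many items, the threshold is determined by the top of the support.

**Proposition 2.** *Let all $\alpha_j=1$, and assume (A1)–(A3) for every $n$. Write $c_n^*$ for the threshold with $n$ items, and let*
$$\beta=\max\Big\{0,\ -\lim_{y\uparrow\overline v}\frac{f'(y)}{f(y)}\Big\}\in[0,\infty].$$
*Then $c_n^*\to1/\beta-\overline v$ as $n\to\infty$.*

If $\overline v=\infty$, then $\beta>0$ and the limit is $-\infty$. If $\overline v<\infty$ and $f$ vanishes at $\overline v$, then $\beta=\infty$ and the limit is $-\overline v$. In both cases, at each fixed $c>-\overline v$, lotteries are profitable once there are enough items. The limit is $+\infty$, as in HKN, exactly when $f$ is nondecreasing.

Finally, the test can give the wrong answer without (A2).

**Proposition 3.** *Let $n=2$, $\alpha_1=\alpha_2=1$ and $f(x)=e^x/(e-1)$ on $(0,1)$. Then (A1) and (A3) hold, but there is a $c$ with $\Delta(z(c))=0$ at which uniform pricing is not optimal.*

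Both propositions are proved in Appendix 6.3.

### 4.3 The dual measure

In this subsection and the next we assume

> **(H)** (A1) and (A2) hold, $c=0$, and $p\in J$ satisfies $\eta(p)=p$, $s(p)\le0$ and $\Delta\ge0$ on $[p,\overline v)$.

The case $s(p)>0$ is reduced to this one in Section 4.5. Write $W_i=W_i(p)$ and $Z=\{t\in X:Y\le p\}$.

The transformed measure of Daskalakis et al. (2017) comes from integrating $t\cdot\nabla u$ by parts. When values can be negative, its positive region need not be an upper set. We correct this by first raising low values, which does not affect the revenue of the uniform price $p$.

**Lemma 6.** *Under (H) there is a convex $C^1$ function $\tau$ on $J$ with the following properties.*

*(a) $\tau(x)\ge\max\{x,0\}$ and $0\le\tau'\le1$. Moreover, $\tau(x)=x$ for $x\ge p$.*

*(b) $\rho(y)-\rho(x)\le\rho'(y)\,(\tau(y)-\tau(x))$ whenever $x\le y$ and $y\ge p$.*

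*(c) Each $k_j=(\tau f_j)'/f_j$ is nonincreasing.*

Put $\kappa(t)=1+\sum_jk_j(t_j)$. This function is nonincreasing in every coordinate.

**Definition 2.** The signed measure $\mu$ on $X$ is the sum of:

- the density $-\kappa\,\mathbf f$ on $J^n$;
- if $\overline v<\infty$, the surface density $+(\tau f_j)(\overline v-)\prod_{l\ne j}f_l(t_l)$ on each face $\{t_j=\overline v\}$;
- if $\underline v>-\infty$, the surface density $-(\tau f_j)(\underline v+)\prod_{l\ne j}f_l(t_l)$ on each face $\{t_j=\underline v\}$.

Let $\psi_j(t)=\tau(t_j)-\lambda(Y)\rho(t_j)$. Then $\psi_j\ge\phi_j$, and $\psi_i=\bar\phi(Y)$ on $W_i$.

**Lemma 7.** *Under (H), $|\mu|$ is finite and has a finite first moment. Moreover:*

*(a) $\int_{W_i}h\,d\mu=\mathbb E[\psi\cdot\nabla h;W_i]$ for every $C^1$ function $h$ with bounded gradient.*

*(b) $R(u)\le\sum_i\int_{W_i}u\,d\mu$ for every $u\in\mathcal L$.*

### 4.4 Pushing along the diagonal

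Fix $i$, and let $\xi(t)=(t_i-t_j)_{j\ne i}$ be the vector of *gaps*. It is constant along lines parallel to $\mathbf 1$. The next lemma is where the one-dimensional condition on $\Delta$ controls a multidimensional family of deviations.

**Lemma 8.** *Under (H), $\int_{W_i}H(\xi(t))\,d\mu\le0$ for every bounded, coordinatewise nonincreasing $H:\mathbb R^{n-1}\to\mathbb R$.*

*Proof.* First let $H$ be $C^1$ with bounded gradient. Use the coordinates $t=y\mathbf 1-\xi$, with the convention $\xi_i=0$. Their Jacobian has absolute value one. By Lemma 7(a),
$$\int_{W_i}H(\xi(t))\,d\mu=\sum_{j\ne i}\int_{(0,\infty)^{n-1}}\partial_jH(\xi)\,K_j(\xi)\,d\xi,$$
where
$$K_j(\xi)=\int_p^{\overline v}\big((\psi_i-\psi_j)\,\mathbf f\big)(y\mathbf 1-\xi)\,dy$$
and the integrand is zero outside $J^n$. Since $\partial_jH\le0$, it suffices to show that $K_j\ge0$.

By Lemma 6(b), $\psi_i-\psi_j\ge s(y)\,(\tau(y)-\tau(y-\xi_j))$. Hence $K_j(\xi)\ge\int_p^{\overline v}s\,w\,\omega\,dy$, where
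$$\omega(y)=\big(\tau(y)-\tau(y-\xi_j)\big)\prod_{l\ne i}\frac{f_l(y-\xi_l)}{f_l(y)}$$
if $y-\max_l\xi_l>\underline v$, and $\omega(y)=0$ otherwise. Every factor of $\omega$ is nonnegative. The first is nondecreasing in $y$ because $\tau$ is convex, and the others are nondecreasing because the $f_l$ are log-concave.

Thus each nonempty set $\{y\in(p,\overline v):\omega(y)>r\}$ is an interval with right endpoint $\overline v$ and left endpoint $z_r\ge p$. By Lemma 5(c) and (H), the integral of $sw$ over it is $\Delta(z_r)/(n-1)\ge0$. Therefore
$$\int_p^{\overline v}s\,w\,\omega\,dy=\int_0^\infty\int_{\{\omega>r\}}s\,w\,dy\,dr\ge0 .$$
Fubini's theorem applies because $|s|\le1/G(p)$ on $[p,\overline v)$ and $w\omega\le\xi_j\,\mathbf f(y\mathbf 1-\xi)$, which is integrable in $y$.

A general bounded monotone $H$ is Lebesgue measurable. Its mollifications are monotone, have bounded gradients, and converge to $H$ boundedly almost everywhere. The image of $|\mu|$ restricted to $W_i$ under $\xi$ is absolutely continuous, because $\xi$ is a linear surjection that maps each hyperplane $\{t_l=\text{constant}\}$ bijectively onto $\mathbb R^{n-1}$. Dominated convergence completes the proof. ∎

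The buyer's gain from an arbitrary mechanism, relative to uniform pricing, does not depend on the gaps alone. The monotonicity of $\kappa$ lets us replace it by a function that does.

**Lemma 9.** *Under (H), $\int_{W_i}(u(t)-t_i)\,d\mu\le0$ for every $u\in\mathcal L$.*

*Proof.* Let $h$ be $u-t_i$ truncated to $[-M,M]$. If $t_i\ge t'_i$ and $\xi(t)\ge\xi(t')$, then $t\le t'+(t_i-t'_i)\mathbf 1$. Since $\nabla u\in S$, this gives $u(t)\le u(t')+t_i-t_i'$. Hence
$$t_i\ge t_i'\ \text{ and }\ \xi(t)\ge\xi(t')\quad\Longrightarrow\quad h(t)\le h(t').\tag{3}$$

Let
$$P=\{t\in W_i:t_i=\overline v\}\cup\{t\in W_i\cap J^n:\kappa(t)<0\}.$$
The measure $\mu$ is nonnegative on $P$ and nonpositive on $W_i\setminus P$. Define
$$H(\zeta)=\sup\big(\{-M\}\cup\{h(t):t\in P,\ \xi(t)\ge\zeta\}\big).$$
This function is bounded and nonincreasing, and $H\circ\xi\ge h$ on $P$.

We claim that $H\circ\xi\le h$ on $W_i\setminus P$. Take $t'\in W_i\setminus P$ and $t\in P$ with $\xi(t)\ge\xi(t')$, and suppose that $t_i<t_i'$. Then $t_l<t_l'<\overline v$ for every $l$. So $t\in J^n$ with $\kappa(t)<0$, and hence $t'\in J^n$ with $\kappa(t')<0$. This contradicts $t'\notin P$. Thus $t_i\ge t_i'$, and (3) proves the claim.

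It follows from the signs of $\mu$ and Lemma 8 that
$$\int_{W_i}h\,d\mu\le\int_{W_i}H\circ\xi\,d\mu\le0.$$
Let $M\to\infty$, using the finite first moment of $|\mu|$. ∎

**Proposition 4.** *Under (H), every $u\in\mathcal L$ satisfies*
$$R(u)\le p(1-G(p))\qquad\text{and}\qquad\mathbb E[\phi\cdot\nabla u;Y>p]\le p(1-G(p)).$$

*Proof.* By Lemmas 7(a) and 9,
$$\mathbb E[\psi\cdot\nabla u;Y>p]=\sum_i\int_{W_i}u\,d\mu\le\sum_i\int_{W_i}t_i\,d\mu=\mathbb E[\bar\phi(Y);Y>p]=p(1-G(p)).$$
The first claim now follows from Lemma 7(b). The second follows from $\phi\le\psi$ and $\nabla u\ge0$. ∎

### 4.5 Proof of Theorem 2

**Necessity in (i).** Suppose that $\Delta(z)<0$ for some $z\ge z(c)$, and set $c'=\eta(z)-z\in(-\overline v,c]$. At location $c'$ the best uniform price is $\eta(z)$. Log-concave densities are bounded, so Lemma 4, applied after translation, shows that the lottery improves on this price.

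**Sufficiency in (i).** Since $z(c')\ge z(c)$ for $c'\le c$, it suffices to prove optimality at $c$. Translate so that $c=0$, and let $p=z(0)$. Then $\eta(p)=p$ and $\Delta\ge0$ on $[p,\overline v)$. By Lemma 1, we must show that $R(u)\le p(1-G(p))$ for all $u\in\mathcal L$. If $s(p)\le0$, this is Proposition 4.

Suppose that $s(p)>0$. By convexity of $\rho$, the function $x-\lambda(p)\rho(x)$ has derivative at least $s(p)$ on $(\underline v,p]$, and it vanishes at $p$. Hence $x/\rho(x)\le\lambda(p)=p/\rho(p)$ there, that is, $\mathcal E(x)\le\mathcal E(p)$. Let $q$ be the first zero of $s$ above $p$, with $q=\overline v$ if there is none. Lemma 3 gives
$$\mathbb E[\phi\cdot\nabla u;Y<q]\le\mathbb E[\bar\phi(Y);p<Y<q].\tag{4}$$

If $q<\overline v$, lower all values by $\bar\phi(q)$, which is nonnegative by Lemma 5(b). The translated problem satisfies (H) at the price $q-\bar\phi(q)=\eta(q)$, and its virtual values are $\phi_j-\bar\phi(q)$. Applying Proposition 4 to the translate of $u$ gives
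$$\mathbb E[(\phi-\bar\phi(q)\mathbf 1)\cdot\nabla u;Y>q]\le(q-\bar\phi(q))(1-G(q)).$$
Since $\mathbf 1\cdot\nabla u\le1$, we obtain
$$\mathbb E[\phi\cdot\nabla u;Y>q]\le q(1-G(q))=\mathbb E[\bar\phi(Y);Y>q].\tag{5}$$
Lemma 2 and (4), together with (5) when $q<\overline v$, yield $R(u)\le\mathbb E[\bar\phi(Y);Y>p]=p(1-G(p))$.

**Part (ii).** By (A3) and Lemma 5(c), $\Delta$ is nondecreasing below $\hat y$ and nonnegative above it. So $\Delta(z)\ge0$ implies $\Delta\ge0$ on $[z,\overline v)$. The first equivalence and the claim about the lottery now follow from (i) and Lemma 4. The set $\{\Delta\ge0\}$ is a relatively closed upper interval of $J$, so Lemma 5(b) gives the second equivalence. ∎

## 5 Conclusion

Under (A1)–(A3), one inequality along the diagonal decides whether uniform pricing is optimal, for any number of items. HKN's threshold for $U[c,c+1]$ is one instance. Their finding that many items favor uniform pricing at every location extends, for i.i.d. items in our class, exactly to the nondecreasing densities.

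We have not identified the optimal mechanism for $c>c^*$, only a lottery that improves on uniform pricing. When $F/f$ is not convex, Proposition 3 shows that other lotteries can matter, and we do not have an exact scalar test.

## 6 Appendix

### 6.1 Omitted proofs in Section 3

**Proof of Lemma 2.** The joint density of the event that $i$ is the favorite item and $Y=y$ is $f_i(y)\prod_{j\ne i}F_j(y)=\theta_ig(y)$. The conditional law of $t$ is that of $\mathbb E_{i,y}$.

Let $Q_i=1$, and let the other $Q_j$ be independent with distribution functions $r^{\theta_j}$ on $(0,1)$. Put $\gamma_j(y)=G^{-1}(Q_jG(y))$. Then $\gamma(y)$ has this conditional law, and $\gamma_j'(y)=\rho(\gamma_j(y))/\rho(y)$. Therefore
$$\mathbb E_{i,y}h=\mathbb E_{i,z}h+\int_z^y\mathbb E_{i,r}\Big[\sum_j\rho(t_j)\partial_jh\Big]\frac{dr}{\rho(r)} .$$
Integrate against $\theta_ig(y)\,dy$ over $(z,\overline v)$, exchange the order of integration, and use $(1-G)/\rho=\lambda g$. This gives (2). The exchanges are valid because $\sum_j\rho(t_j)\partial_jh/\rho(r)$ is nonnegative under the first hypothesis and bounded under the second.

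For $u\in\mathcal L$, sum (2) over $i$, discard the nonnegative first term, and let $z\downarrow\underline v$. We obtain $\mathbb Eu\ge\mathbb E[\lambda(Y)\sum_j\rho(t_j)\partial_ju]$, which is the last claim. ∎

**Proof of Lemma 3.** Since $\lambda(p)=p/\rho(p)$, the elasticity hypothesis says that $x\le\lambda(p)\rho(x)$ for $x\le p$. If $Y\le p$, then $\lambda(Y)\ge\lambda(p)$, so every $\phi_j\le0$.

Now let $Y=y\in(p,q)$, and put $b(x)=x-\lambda(y)\rho(x)$. On $[p,y]$ we have $\rho'(x)\le1/\lambda(x)\le1/\lambda(y)$, so $b$ is nondecreasing there. For $x\le p$,
$$b(x)\le\Big(1-\frac{\lambda(y)}{\lambda(p)}\Big)x\le\Big(1-\frac{\lambda(y)}{\lambda(p)}\Big)p=b(p).$$
Also $b(p)\ge0$, since $p=\eta(p)>0$. Thus $\phi_j=b(t_j)\le b(y)=\bar\phi(y)$ for all $j$, and $\bar\phi(y)\ge0$. ∎

**Proof of Lemma 4.** Where $i$ is the favorite item, use the coordinates $y=t_i$ and $\xi_j=t_i-t_j$. Put $\bar\xi=\frac1n\sum_{j\ne i}\xi_j$. The lottery gives utility $y-\bar\xi-p+\epsilon$. Up to a null set, the buyer takes it exactly when
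$$\bar\xi<\epsilon\qquad\text{and}\qquad y>p-(\epsilon-\bar\xi).$$

Let $v_\epsilon$ be the volume of the simplex $\{\xi\ge0:\bar\xi<\epsilon\}\subset\mathbb R^{n-1}$. The affine function $\epsilon-\bar\xi$ equals $\epsilon$ at one of its $n$ vertices and zero at the others, so its average is $\epsilon/n$. Summing over $i$, there are two groups of lottery buyers.

- Those with $y>p$ have mass $nv_\epsilon\big(\int_p^{\overline v}w+o(1)\big)$, by dominated convergence. Each pays $\epsilon$ less than before.
- Those with $y<p$ have mass $\epsilon v_\epsilon(w(p)+o(1))$, by continuity. Each pays $p-\epsilon$ instead of zero.

The change in revenue is $\epsilon v_\epsilon\big(p\,w(p)-n\int_p^{\overline v}w+o(1)\big)$, which is positive for small $\epsilon$. ∎

**Proof of Theorem 1.** (i) Lemma 2, and Lemma 3 with $q=\overline v$, give $R(u)\le p(1-G(p))$ for all $u\in\mathcal L$. Apply Lemma 1.

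(ii) Suppose that $\mathcal E$ is nondecreasing. Truncation preserves this property, so it suffices to treat $F$ itself. The function $\eta(y)/y=\lambda(y)/(A\mathcal E(y))$ decreases continuously from $\infty$ to $0$, so it equals one at some $p\in J$. The inequality $\mathcal E'\ge0$ means that $\rho'(y)\le\rho(y)/y$. Hence $\lambda\rho'\le\eta(y)/y\le1$ for $y\ge p$, and (i) applies.

Conversely, suppose that $\mathcal E$ is not nondecreasing. Then there are $\delta>0$ and an interval $[b_0,b]\subset J$, with $b_0<b$, on which $y\mathcal E'/\mathcal E\le-\delta$. Truncate $F$ at $b$. As $A\to\infty$, the revenue of the price $(b_0+b)/2$ tends to $(b_0+b)/2>b_0$. So we can fix $A$ such that a best uniform price $p$ lies in $(b_0,b)$.

Take $\alpha_j=A/n$, so that $G$ and $p$ do not depend on $n$. By (1), $w(y)$ is proportional to $G(y)(\mathcal E(y)/y)^n$. Its elasticity on $[p,b)$ is therefore at most $A\mathcal E(b_0)-n(1+\delta)$. If $n\delta>A\mathcal E(b_0)+1$, then
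$$n\int_p^bw\le\frac{n\,p\,w(p)}{n(1+\delta)-A\mathcal E(b_0)-1}<p\,w(p).$$
By Lemma 4, uniform pricing is not optimal. ∎

### 6.2 Omitted proofs in Section 4.1

We use the following standard facts. A log-concave density is bounded and unimodal, and its tails decay at least exponentially. Its distribution function and survival function are log-concave (see Bagnoli and Bergstrom, 2005).

**Proof of Lemma 5.** Since $\theta_1<1$, the density $g=\theta_1^{-1}F_1^{1/\theta_1-1}f_1$ is log-concave and tends to zero at $\underline v$. Hence $\rho'\ge0$ and $\eta'\le0$, and (1) gives (a).

The function $\eta(z)-z$ is continuous and strictly decreasing, and it tends to $\infty$ at $\underline v$. If $\overline v=\infty$, it tends to $-\infty$ at $\overline v$. If $\overline v<\infty$, the monotone hazard rate $1/\eta$ is not integrable near $\overline v$, so $\eta\to0$ there. This proves that the map is a bijection. The price $c+z$ earns $(c+z)(1-G(z))$, whose derivative on $J$ is $g(z)(\eta(z)-z-c)$. This proves (b).

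By (1), $\eta w=(\prod_j\theta_j)(1-G)\rho^{1-n}$. This tends to zero at $\overline v$, because $\rho$ is positive and nondecreasing. Its derivative is $-w-(n-1)\lambda\rho'w$. So $\Delta(\overline v-)=0$ and $\Delta'=-(n-1)sw$, which proves (c). ∎

**Proof of Proposition 1.** Put $m=F/f$ and $\ell=f'/f$. Then
$$m'=1-m\ell,\qquad m''=m\sigma-m'\ell .$$
Log-concavity of $f$ gives $m'\ge0$, and $(fm')'=F\sigma\ge0$. If $m'$ vanished at some point, it would vanish at all lower points, contradicting $m(\underline v+)=0$. So $m'>0$.

Let $K=A+1\ge2$, and define
$$\chi=\frac{m^2\sigma}{m'},\qquad\Psi=\frac{Gs}{m'}=\frac G{m'}-\frac{1-G}{A}.$$
Using $g=AG/m$ and $mm''/m'=\chi-1+m'$, we get
$$\Psi'=\frac{G}{mm'}(K-\chi).$$

It suffices to show that $\{\chi\le K\}$ is a lower interval of $J$. Indeed, $\Psi$ is then nondecreasing on that interval and decreasing on the rest of $J$. Since $\liminf_{y\uparrow\overline v}\Psi\ge0$, it is nonnegative on the rest. Thus $\{s\ge0\}$ is an upper interval, which gives (A3).

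If $\sigma\equiv0$, then $\chi\equiv0$ and we are done. Otherwise, logarithmic differentiation gives
$$\frac{m\chi'}{\chi}=B-\chi,\qquad\text{where }B=2+m\,\big(\ln(\sigma/f)\big)'.$$
The set $\{B>K\}$ is an upper interval, because $K\ge2$, $m$ is positive and increasing, and $(\ln(\sigma/f))'$ is nondecreasing. Let $D>0$ solve $D'=D\chi/m$. Then
$$\big(D(\chi-K)\big)'=\frac{D\chi}{m}(B-K).$$
So $D(\chi-K)$ is quasiconvex, and $\{\chi\le K\}$ is an interval.

Finally, suppose that $\chi>K$ on an initial segment of $J$. There $(\ell-K/m)'=(m'/m^2)(K-\chi)<0$, so $\ell-K/m$ is bounded below near $\underline v$. But $\ell-K/m\le(1-K)/m\to-\infty$, a contradiction. Hence the interval $\{\chi\le K\}$ extends down to $\underline v$. ∎

**Proof of Corollary 1.** The listed densities are log-concave, so (A1) holds. Changes of location and scale, and upper truncations, preserve both (A2) and the hypotheses of Proposition 1. For the standard forms we have:

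| Distribution | $F/f$ | $\sigma$ |
|---|---|---|
| Normal | $\int_0^\infty e^{rx-r^2/2}\,dr$ | $1$ |
| $\mathrm{Beta}(a,b)$ | $x\int_0^1r^{a-1}\big(\frac{1-rx}{1-x}\big)^{b-1}dr$ | $\frac{a-1}{x^2}+\frac{b-1}{(1-x)^2}$ |
| Gamma, shape $a$ | $x\int_0^1r^{a-1}e^{(1-r)x}\,dr$ | $\frac{a-1}{x^2}$ |
| Weibull, shape $k$ | $\sum_{l\ge1}\frac{x^{k(l-1)+1}}{k\,l!}$ | $(k-1)(x^{-2}+kx^{k-2})$ |

Each $F/f$ is convex and tends to zero at $\underline v$. For the beta distribution, note that
$$\ln\frac{1-rx}{1-x}=\sum_{l\ge1}\frac{(1-r^l)x^l}{l},$$
so the integrand is a power series in $x$ with nonnegative coefficients.

In the first three rows, $\sigma$ is either zero or log-convex, and $1/f$ is log-convex. In the last row,
$$\sigma/f=\tfrac{k-1}{k}\,(x^{-k-1}+kx^{-1})\,e^{x^k},$$
which is also zero or log-convex. Here we use that sums and products of log-convex functions are log-convex. Proposition 1 gives (A3). ∎

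### 6.3 Omitted proofs in Section 4.2

**Proof of Proposition 2.** Fix $c>-\overline v$. Write $z_n$ for $z(c)$ with $n$ items, and let $\ell=f'/f$. By Theorem 2, $c\le c_n^*$ if and only if
$$c+z_n\le B_n:=n\int_{z_n}^{\overline v}\big(f(y)/f(z_n)\big)^n\,dy .$$
At each fixed point of $J$, $\eta=(1-F^n)/(nF^{n-1}f)\to\infty$. Hence $z_n\to\overline v$.

Suppose that $c+\overline v>1/\beta$. Then $\beta>0$. For large $n$, log-concavity gives $B_n\le1/|\ell(z_n)|$, and this bound tends to $1/\beta$. So $c>c_n^*$ for large $n$.

Suppose that $c+\overline v<1/\beta$. Then $\overline v$ and $\beta$ are finite, and $\ell\ge-\beta$. Therefore $f$ is bounded away from zero near $\overline v$, and
$$B_n\ge\int_0^{n(\overline v-z_n)}e^{-\beta r}\,dr .$$
If $n(\overline v-z_n)$ were bounded along a subsequence, then $F(z_n)^{n-1}$ would be bounded away from zero along it, since $f$ is bounded. This would give $c+z_n=\eta(z_n)\to0$, contradicting $c+\overline v>0$. Hence $\liminf B_n\ge1/\beta$, and $c\le c_n^*$ for large $n$.

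Since $c_n^*\ge-\overline v$ always, the two cases give the limit. ∎

**Proof of Proposition 3.** Assumption (A1) is clear, and (A3) follows from Proposition 1 with $\sigma=0$. As $z\downarrow0$, we have $\eta(z)w(z)\to\infty$, so $\Delta(z)<0$. Near $1$, Lemma 5(c) gives $\Delta>0$. Choose $z$ with $\Delta(z)=0$, and set $p=\eta(z)$ and $c=p-z$. Then $p\,w(z)=2\int_z^1w$.

Fix $k\in(0,z)$. Add the lotteries $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$, each at price $p-\epsilon k$. Up to a null set, a buyer with gap $\xi=|t_1-t_2|$ takes one of them exactly when $\xi<k$ and $\max_jx_j>z-\epsilon(k-\xi)$. Since $f(y)f(y-\xi)=w(y)e^{-\xi}$ for $\xi<y<1$, the change in revenue is
$$2\epsilon\int_0^k\Big[(k-\xi)\,p\,w(z)-k\int_z^1w\Big]e^{-\xi}\,d\xi+o(\epsilon)=\epsilon\,p\,w(z)\int_0^k(k-2\xi)e^{-\xi}\,d\xi+o(\epsilon).$$
The last integral is positive, because $k-2\xi$ is antisymmetric about $k/2$ and $e^{-\xi}$ is strictly decreasing. ∎

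### 6.4 Omitted proofs in Section 4.3

**Proof of Lemma 6.** Let $I=\{x\in J:x\rho'(x)\ge\rho(x)\}$. Its points are positive, since $\rho>0$ and $\rho'\ge0$. By convexity of $\rho$, the function $x\rho'(x)-\rho(x)$ is nondecreasing for $x>0$. So $I$ is a relatively closed upper interval of $J$. It contains $p$, because $s(p)\le0$ and $\lambda(p)=p/\rho(p)$.

Set $\tau(x)=x$ on $I$. If $I\ne J$, then $I=[x_0,\overline v)$ with $x_0\rho'(x_0)=\rho(x_0)$, and we set
$$\tau(x)=\frac{\rho(x)}{\rho'(x_0)}\qquad\text{for }x<x_0 .$$
The two pieces have the same value and slope at $x_0$. So $\tau$ is positive, $C^1$ and convex, with $0\le\tau'\le1$, and it lies above its tangent line $x\mapsto x$. This proves (a).

For $r\le y$ and $y\ge p$, we have $\rho'(r)\le\rho'(y)\tau'(r)$. On $I$ this is convexity of $\rho$. Outside $I$ it follows from $\rho'(y)\ge\rho'(x_0)$. Integrating over $r\in[x,y]$ proves (b).

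The function $k_j$ is continuous. Outside $I$, the identity $\rho f_j=\theta_jF_j$ shows that $k_j=\theta_j/\rho'(x_0)$ is constant. On $I$, with $\ell_j=f_j'/f_j$, (1) gives
$$k_j(x)-1=x\,\ell_j(x)=\frac{x}{\rho(x)}\,\big(\theta_j-\rho'(x)\big).$$
By (A1), $\ell_j$ is nonincreasing. On the lower part of $I$, where $\ell_j\ge0$, the last expression is a product of two nonnegative nonincreasing functions. On the upper part, where $\ell_j\le0$, the middle expression is nonincreasing because $x>0$. This proves (c). ∎

**Proof of Lemma 7.** The function $\tau f_j$ is bounded and has exponentially decaying tails, since $\tau$ is Lipschitz. It is unimodal by Lemma 6(c). Hence $\int_J(1+|x|)\,|(\tau f_j)'|\,dx<\infty$, which gives the finiteness claims.

Let $V(t)=\mathbf f(t)\,(\tau(t_1),\dots,\tau(t_n))$. This field is $C^1$ on $J^n$, extends continuously to $X$, and decays exponentially. It satisfies $\operatorname{div}V+\mathbf f=\kappa\,\mathbf f$. We may therefore apply the divergence theorem to $hV$, first within compact cubes in $J^n$ and then in the limit.

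(a) The field $V$ is tangent to each hyperplane $\{t_i=t_j\}$. On the face $\{t_i=p\}$ of $W_i$, its outward normal component is $-p\,\mathbf f$. The remaining boundary terms are the surface parts of $\mu$. Thus
$$\int_{W_i}h\,d\mu=\mathbb E\Big[\sum_j\tau(t_j)\partial_jh-h;\ W_i\Big]+p\,\theta_i\,g(p)\,\mathbb E_{i,p}h .$$
Substitute (2) with $z=p$, which applies because $\rho$ is nondecreasing. Since $p\,g(p)=1-G(p)$, the terms in $\mathbb E_{i,p}h$ cancel, and (a) follows.

(b) Since $\tau(x)\ge x$ and $\nabla u\ge0$, the divergence theorem on $X$ gives
$$R(u)\le\int_X(V\cdot\nabla u-u\,\mathbf f)\,dt=\int_Xu\,d\mu .$$
The sets $Z,W_1,\dots,W_n$ partition $X$ up to a $|\mu|$-null set, and $u\ge0$. It remains to show that $\mu\le0$ on $Z$. The set $Z$ does not meet the top faces, the bottom faces carry nonpositive mass, and $\kappa$ is nonincreasing. So it suffices to prove that $\kappa(p\mathbf 1)\ge0$.

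For $y\ge p$ we have $\kappa(y\mathbf 1)=n+1+yw'(y)/w(y)$. Suppose that $\kappa(p\mathbf 1)<0$. Then $\kappa(y\mathbf 1)<0$ for all $y\in[p,\overline v)$, so $y^{n+1}w(y)$ is strictly decreasing there. Hence
$$n\int_p^{\overline v}w<n\,p^{n+1}w(p)\int_p^\infty y^{-n-1}\,dy=p\,w(p).$$
This contradicts $\Delta(p)\ge0$. ∎
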